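# Mean geodesic distances determine the distribution for generic $C^k$ metrics with $k<(d+1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The geodesic energy test is consistent against all alternatives when the manifold has strong negative type. This condition combines a sign property, which fails on many closed manifolds, with a uniqueness property: the function $x\mapsto E\rho(x,X)$ determines the law of $X$. We prove that uniqueness is generic, whatever the topology. On a closed connected manifold of dimension $d\ge2$, for a Baire generic $C^k$ metric with $k<(d+1)/2$, every Borel distribution is determined by its mean distance function, and also by its Fréchet variance function. The same holds on generic $C^2$ closed submanifolds of $\mathbb R^p$ when $d\ge4$ and $p\ge d(d+5)/2$. On these submanifolds, a permutation test that compares mean ISOMAP distances is consistent against every pair of distinct positive continuous densities. We also prove that, for an open dense set of $C^\infty$ metrics in every dimension $d\geq2$, a distribution is determined by the laws of the directions in which it is seen from the points of the manifold.

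**Keywords and phrases:** Cut locus, energy distance, Fréchet function, generic metric, manifold data, permutation test.

## 1. Introduction

Many two-sample tests use the data only through averages of inter-point distances. Suppose that two samples are drawn from distributions $\mu$ and $\nu$ on an unknown closed submanifold of $\mathbb R^p$. Chu and Dai [6] proposed to test $\mu=\nu$ by estimating the geodesic distance $\rho$ with shortest paths and inserting it into the energy statistic. They proved consistency when the population energy distance is positive. The question remains whether averages of geodesic distances carry enough information to tell all distributions apart.

The usual sufficient condition is strong negative type. It consists of two requirements. The energy distance must never be negative, and the mean distance function must determine the distribution. Both hold on separable Hilbert spaces, real hyperbolic spaces and open hemispheres [16, 17, 18]. On closed manifolds the first requirement is very restrictive. In dimension at least two it forces simple connectivity [11], and among compact symmetric spaces it holds only for round spheres [15]. On round spheres, however, the second requirement fails [18].

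The uniqueness results on manifolds that we know of rely on negative type or on symmetry, or else replace $\rho$ by something else. Examples of the last approach are diffusion distances [7] and ambient kernels [5]. Geodesic Gaussian kernels on spheres and flat tori are treated for almost every bandwidth in [19]. We know of no earlier generic uniqueness theorem for the geodesic distance itself.

We show that uniqueness does not need negative type. For a generic $C^k$ metric on any closed connected manifold of dimension $d\ge2$, with $k<(d+1)/2$, each function
$$x\mapsto E\rho(x,X)^q,\qquad q=1,2,\ldots,$$
by itself determines the law of $X$. One set of metrics works for all Borel distributions, including singular ones. The case $q=2$ has no Euclidean counterpart, since there the Fréchet variance function records only the mean and the total variance. For $d\ge4$ and $p\ge d(d+5)/2$, the result covers generic members of the class of $C^2$ submanifolds assumed in [6]. It yields a universally consistent test computed from the same distance matrix.

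The proof has two parts. First, for generic smooth metrics, a distribution is determined by the directions in which it is seen. This follows from a differential equation that links the two ends of a maximal minimizing geodesic. Second, a small random perturbation of the metric converts information on directions into information on mean distances. The error in this conversion is a martingale when the manifold is explored in order of distance. These parts are joined by a category argument of the kind used by Kahane [13] for superpositions of functions.

An example shows how the sign and uniqueness requirements differ. On the flat torus $\mathbb R^2/(2\mathbb Z)^2$, let $\mu$ and $\nu$ have densities proportional to $1\pm\frac12\cos2\pi x_1$. The function $G(t)=\int_{-1}^1(t^2+s^2)^{1/2}ds$ is strictly convex. Hence $\cos 2\pi x_1$ is an eigenfunction of the kernel $\rho$ with eigenvalue
$$2\int_0^1G(t)\cos2\pi t\,dt=\frac1{2\pi^2}\int_0^1G''(t)(1-\cos2\pi t)\,dt>0;$$
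see [21] for general flat tori. The energy distance is therefore negative, and the power of the geodesic energy test tends to zero. Yet the two mean distance functions differ, so the information is present in the average distances.

## 2. Methods

### 2.1. Background: energy distance and Fréchet functions

Throughout, $\mathcal M$ is a closed connected smooth manifold of dimension $d\ge2$. A continuous Riemannian metric $g$ defines a geodesic distance $\rho=\rho_g$. For a finite signed Borel measure $\sigma$ and an integer $q\ge1$, write
$$U_{g,q}\sigma(x)=\int\rho_g(x,y)^q\,d\sigma(y).$$
The energy distance [20] between two probability measures is
$$D(\mu,\nu)=-\int U_{g,1}(\mu-\nu)\,d(\mu-\nu).$$
The space has *negative type* if $D\ge0$ always, and *strong negative type* if $D(\mu,\nu)>0$ whenever $\mu\ne\nu$. Under negative type, the Cauchy–Schwarz inequality shows that $D(\mu,\nu)=0$ exactly when $U_{g,1}(\mu-\nu)$ is constant. This suggests the following property, which involves no sign condition.

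**Definition 2.1.** The metric $g$ is *determining* if, for each integer $q\ge1$, the only finite signed measure $\sigma$ for which $U_{g,q}\sigma$ is constant is $\sigma=0$.

### 2.2. Our setting: comparing mean distances

Let $X_1,\ldots,X_n\sim\mu$ and $Y_1,\ldots,Y_m\sim\nu$ be independent, with pooled sample $\mathcal Z$. Let $\hat\rho$ be a finite estimate of $\rho$ computed from $\mathcal Z$ without the labels, such as the graph distance used in [6]. Consider
$$\hat S_{nm}=\frac1{n+m}\sum_{z\in\mathcal Z}\Big\{\frac1n\sum_{i=1}^n\hat\rho(z,X_i)-\frac1m\sum_{j=1}^m\hat\rho(z,Y_j)\Big\}^2.\tag{1}$$
We reject $H_0:\mu=\nu$ when the permutation $p$-value $P(\hat S_{\boldsymbol\pi}\ge\hat S_{nm}\mid\mathcal Z)$ is at most $\alpha$.

The energy statistic is a quadratic form in the distance matrix, and (1) is the corresponding form in its square. Squaring an indefinite matrix is a familiar device in similarity-based learning [4]. What has to be proved is that the population version of (1) vanishes only under $H_0$.

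## 3. Theoretical results

### 3.1. Notations

A property is *generic* if it holds on a countable intersection of open dense sets. The spaces of metrics, positive functions and embeddings used below are Baire spaces, so such intersections are dense. For non-integer $k$, $C^k$ denotes the Hölder space. The constant $C$ may change from line to line.

For a smooth metric $g$, let $V$ be the volume measure, $\pi:S\mathcal M\to\mathcal M$ the unit tangent bundle and $\Phi_t$ the geodesic flow. Write $\gamma_v(t)=\pi\Phi_tv$. The cut time $c(v)$ is the last time at which $\gamma_v$ minimizes, and it is continuous in $v$. In polar coordinates $dV=J(v,t)\,dt\,dv$. Put $J_q(v,t)=t^{q-1}J(v,t)$.

Let $\mathcal C$ be the set of pairs $(x,y)$ such that $x=y$ or $y$ is a cut point of $x$. This set is closed and symmetric, and each of its slices has volume zero. Off $\mathcal C$, let $\theta(x,y)\in S_x\mathcal M$ be the initial direction of the minimizing geodesic from $x$ to $y$. For $F\in C(S\mathcal M)$ define
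$$P_{g,q}F(y)=\int\rho(x,y)^{q-1}F(\theta(x,y))\,dV(x).$$
This function is continuous by dominated convergence. Call $g$ *$q$-resolving* if the range of $P_{g,q}$ is dense in $C(\mathcal M)$. Equivalently, no nonzero finite signed measure annihilates this range.

### 3.2. Uniqueness and consistency results

The first result concerns directions and holds in the smooth category.

**Theorem 3.1.** *Let $q\ge1$ be an integer.*

*(a) For every smooth metric $g_0$, the metric $W^2g_0$ is $q$-resolving for a generic positive $W\in C^\infty(\mathcal M)$.*

*(b) The $q$-resolving metrics contain an open dense subset of the smooth metrics.*

*(c) If $g$ is $1$-resolving, then*
$$\rho_\angle(y,y')=\int|\theta(x,y)-\theta(x,y')|\,dV(x)$$
*is a metric of strong negative type.*

The metric $\rho_\angle$ is an intrinsic, chordal analogue of the angular distance of [14].

*Proof.* (a) Intersect the generic set of Lemma A.1 in the Appendix with the open dense sets of Lemma A.3, for $y$ in a countable dense subset of $\mathcal M$. By Lemma A.2, a measure that annihilates the range of $P_{g,q}$ has a continuous density satisfying (8). By Lemma A.3, this density vanishes on a dense set.

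(b) By (a) and Lemma A.1, the $q$-resolving metrics that satisfy the hypothesis of Lemma A.2 are dense. Let $g$ be one of them, and suppose that metrics $g_i\to g$ are not $q$-resolving. Lemma A.2 gives uniformly bounded annihilating densities $u_i$ with $\|u_i\|_1=1$.

Every weak-* limit of the $u_i$ in $L^\infty$ annihilates the range of $P_{g,q}$, and so is zero. Also $R_i(\cdot,z)\to R(\cdot,z)$ in $L^1$ for each $z$. Hence (7) gives $u_i(z)\to0$ for each $z$. By bounded convergence $\|u_i\|_1\to0$, a contradiction.

(c) Given $\mu$ and $\nu$, Fubini's theorem shows that for almost every $x$ the map $\theta(x,\cdot)$ is defined $(\mu+\nu)$-almost everywhere. The energy distance for $\rho_\angle$ is the integral over $x$ of the Euclidean energy distance between the two image laws in $T_x\mathcal M$. It is therefore nonnegative. If it is zero, the image laws agree for almost every $x$. Then $\mu-\nu$ annihilates the range of $P_{g,1}$, so $\mu=\nu$. Taking point masses shows that $\rho_\angle$ separates points. □

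The next proposition converts directions into distances.

**Proposition 3.1.** *Let $g$ be smooth, $q\ge1$ an integer, $F\in C(S\mathcal M)$ and $\eta>0$. Let $0\le k<(d+1)/2$ be real. There are a smooth positive function $W$ and a finite signed measure $\tau$ of total mass zero such that*
$$\|W-1\|_{C^k}<\eta,\qquad\|U_{W^2g,q}\tau-P_{g,q}F\|_\infty<\eta.$$

*Proof.* We may assume that $F$ is smooth.

*Step 1: a single probe.* Choose a smooth function $b$ supported in $(1/2,1)$ with integral one. For $\xi\in T_x\mathcal M$ set $H_x(\xi)=b(|\xi|)F(\xi/|\xi|)$, so that $\int_0^\infty H_x(tv)\,dt=F(v)$ for unit $v$.

Let $\beta$ be a smooth radial probability density on the unit ball of $\mathbb R^d$, and let $\beta_r$ be its dilation to radius $r$. For $L>1$, the Newtonian potential gives a smooth radial function $\chi$ with $\Delta\chi=\beta_{1/L}-\beta_L$. By Newton's theorem it vanishes outside the ball of radius $L$. Define
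$$F_L(v)=\int_{T_x\mathcal M}\Delta\chi(\xi)\int_0^\infty H_x(\xi+tv)\,dt\,d\xi,\qquad v\in S_x\mathcal M.$$
As $L\to\infty$, the contribution of $\beta_{1/L}$ tends uniformly to $F$. The inner integral is bounded and supported in a cylinder of radius one, so the contribution of $\beta_L$ is $O(L^{1-d})$. It thus suffices to approximate $P_{g,q}F_L$ for a fixed $L$.

*Step 2: a random array of probes.* Fix $\kappa$ with $\max(k,1)<\kappa<(d+1)/2$. Let $w\to0$ and put $\delta=w^\kappa$. Take a maximal $10Lw$-separated set $\{x_j\}$. It has $O(w^{-d})$ points, and its Voronoi cells have volumes $\omega_j\le Cw^d$. On the closed ball $B_j$ of radius $Lw$ about $x_j$, set
$$\psi_j(z)=H_{x_j}(w^{-1}\exp_{x_j}^{-1}z),\qquad\chi_j(z)=w^{2-d}\chi(w^{-1}\exp_{x_j}^{-1}z),$$
and extend both functions by zero. The measure $\tau_j=(\Delta_g\chi_j)\,dV$ has mass zero and bounded total variation. In normal coordinates rescaled by $w^{-1}$, it converges in total variation to $\Delta\chi\,d\xi$, uniformly in $j$.

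With independent fair signs $\epsilon_j$, define
$$W=1+\delta\sum_j\epsilon_j\psi_j,\qquad\tau=\frac1{q\delta w}\sum_j\omega_j\epsilon_j\tau_j.$$
For all choices of signs, $W\to1$ uniformly in $C^k$ and in $C^1$.

Let $\rho_*$ be the distance of $W^2g$, and let $\rho_j$ be the distance obtained by omitting the $j$th term of $W$. Then $U_{W^2g,q}\tau=\mathcal S+\mathcal N$, where
$$\mathcal S(y)=\frac1{q\delta w}\sum_j\omega_j\epsilon_j\int\{\rho_*(x,y)^q-\rho_j(x,y)^q\}\,d\tau_j(x),$$
$$\mathcal N(y)=\frac1{q\delta w}\sum_j\omega_j\epsilon_jZ_j(y),\qquad Z_j(y)=\int\rho_j(x,y)^q\,d\tau_j(x).$$

*Step 3: the term $\mathcal S$.* Let $\gamma_*$ and $\gamma_j$ be minimizers from $x\in B_j$ to $y$ for the two distances. Using each as a competitor for the other gives
$$\delta\epsilon_j\int_{\gamma_*}\psi_j\le\rho_*(x,y)-\rho_j(x,y)\le\delta\epsilon_j\int_{\gamma_j}\psi_j,\tag{2}$$
where the integrals use $g$-arclength. A minimizer from $x$ leaves $B_j$ for good within length $Cw$. Thus
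$$|\rho_*(x,y)-\rho_j(x,y)|\le C\delta w.\tag{3}$$

Suppose that $(x_j,y)$ stays in a fixed compact set disjoint from $\mathcal C$. The metrics converge to $g$ in $C^1$, so both minimizers have bounded acceleration. By the Arzelà–Ascoli theorem and uniqueness of the $g$-minimizer, their initial directions approach $v=\theta(x_j,y)$ uniformly. For $x=\exp_{x_j}(w\xi)$, both integrals in (2) therefore equal
$$w\int_0^\infty H_{x_j}(\xi+tv)\,dt+o(w).$$
Consequently, the $j$th summand of $\mathcal S(y)$ is
$$\omega_j\{\rho(x_j,y)^{q-1}F_L(\theta(x_j,y))+o(1)\}.$$

By (3), every summand is at most $C\omega_j$ in absolute value. The volume of the $y$-slice of the closed $r$-neighborhood of $\mathcal C$ is upper semicontinuous in $y$ and decreases to zero as $r\downarrow0$. By Dini's theorem it does so uniformly in $y$. The pairs near $\mathcal C$ are thus negligible, and the others form a Riemann sum. Hence, uniformly over the signs,
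$$\|\mathcal S-P_{g,q}F_L\|_\infty\to0.\tag{4}$$

*Step 4: the coefficients of $\mathcal N$.* Fix $y$ and put $\Lambda=1+\delta^{1/2}/w$. The Ricci curvature of $W^2g$ is at least $-C\Lambda^2$, and $\nabla W$ is bounded. The Laplacian comparison theorem and the conformal change formula give
$$\Delta_g\,\rho_*(\cdot,y)^q\le C\{\Lambda+\rho(\cdot,y)^{-1}\}$$
in the sense of distributions. The right side is integrable because $d\ge2$, and the left side has total mass zero. So the left side is a measure of total variation at most $C\Lambda$. The $\chi_j$ have disjoint supports, and integration by parts yields
$$\sum_j\Big|\int\rho_*^q\,d\tau_j\Big|\le C\Lambda w^{2-d}.$$
The same bound holds for $\rho$, with $1$ in place of $\Lambda$.

For each $j$ we also have $|\int\rho^q d\tau_j|\le Cw$, because $\rho$ is Lipschitz and $\tau_j$ has mass zero. Moreover $|\int(\rho_*^q-\rho^q)d\tau_j|\le C\delta$, because $|W-1|\le C\delta$. Write
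$$\rho_j^q=\rho^q+(\rho_*^q-\rho^q)+(\rho_j^q-\rho_*^q),$$
and use (3) for the last term. This gives $\sum_jZ_j(y)^2\le Cw^{2-d}(w+\delta\Lambda)$. Hence, for all signs and all $y$,
$$\sum_j\Big(\frac{\omega_jZ_j(y)}{q\delta w}\Big)^2\le C\big(w^{d+1-2\kappa}+w^{d-\kappa}+w^{d-1-\kappa/2}\big)\le Cw^{e}\tag{5}$$
for some $e>0$. This is where $\kappa<(d+1)/2$ is needed.

*Step 5: $\mathcal N(y)$ is a martingale sum.* We reveal the signs one at a time, in the order of Dijkstra's algorithm. Let $I$ be the set of indices already revealed, and let $\rho_I$ be the distance with only these terms retained in $W$. Choose as the next index a $j\notin I$ that minimizes $\rho_I(y,B_j)$, breaking ties by a fixed rule. Call the minimum $T$. We claim that
$$\rho_j(y,x)=\rho_I(y,x)\qquad\text{for }x\in B_j.\tag{6}$$

The two metrics agree outside the balls $B_i$ with $i\notin I\cup\{j\}$. In both metrics, a path from $y$ has length at least $T$ when it first meets an unrevealed ball. In both, $x$ can be reached with length at most $T+2Lw$. A path to $x$ that meets another unrevealed ball must afterwards cross a gap of $g$-width at least $8Lw$. For small $w$ all weights exceed $1/2$, so its length is at least $T+4Lw$. Minimizers therefore avoid the other unrevealed balls, which proves (6).

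Thus both the next index $j$ and its coefficient $Z_j(y)$ are determined by the signs already revealed, while $\epsilon_j$ is still fair. By (5) and the inequality $\cosh t\le e^{t^2/2}$,
$$P(|\mathcal N(y)|>t)\le2\exp\{-t^2/(Cw^e)\}.$$
The function $\mathcal N$ has Lipschitz constant at most $C/(\delta w)$. A union bound over a net of mesh $\delta w^2$, whose size is polynomial in $1/w$, shows that $\|\mathcal N\|_\infty\to0$ in probability. Together with (4), some choice of signs has the required properties when $w$ is small. □

We can now state the main result.

**Theorem 3.2.** *Let $k$ be an integer with $0\le k<(d+1)/2$.*

*(a) A generic $C^k$ metric on $\mathcal M$ is determining.*

*(b) For every smooth metric $g_0$, the metric $W^2g_0$ is determining for a generic positive $W\in C^k(\mathcal M)$.*

*(c) If $d\ge4$ and $p\ge d(d+5)/2$, a generic $C^2$ embedding of $\mathcal M$ in $\mathbb R^p$ induces a determining metric.*

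If $\mathcal M$ is not simply connected, no smooth metric on it has negative type [11], and failure of negative type is an open condition. On such a manifold a generic $C^k$ metric is thus determining without having negative type. Part (b) says that every smooth closed manifold of dimension at least two, including the round sphere, becomes determining after an arbitrarily small $C^k$ reweighting of lengths.

*Proof.* For $f\in C(\mathcal M)$ and $\eta>0$, let $\mathcal O(f,q,\eta)$ be the set of continuous metrics $g$ for which some measure $\tau$ of mass zero satisfies $\|U_{g,q}\tau-f\|_\infty<\eta$. This set is open in the $C^0$ topology.

Suppose that $g$ belongs to $\mathcal O(f,q,1/i)$ for all integers $q,i\ge1$ and all $f$ in a countable dense subset of $C(\mathcal M)$. If $U_{g,q}\sigma$ is constant and $\tau$ has mass zero, then
$$\int U_{g,q}\tau\,d\sigma=\int U_{g,q}\sigma\,d\tau=0.$$
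So $\sigma$ annihilates a dense subspace of $C(\mathcal M)$ and is zero. Hence $g$ is determining. It remains to prove that each $\mathcal O(f,q,\eta)$ is dense in the three settings.

Take any smooth metric. By Theorem 3.1(a), an arbitrarily small smooth conformal change gives a metric $g$ and a function $F$ with $\|P_{g,q}F-f\|_\infty<\eta/2$. By Proposition 3.1, a second smooth conformal change produces an element of $\mathcal O(f,q,\eta)$. This change is arbitrarily small in $C^{k'}$, for any prescribed real $k'<(d+1)/2$. Smooth metrics and smooth functions are dense in $C^k$, so (a) and (b) follow.

For (c), recall that a map into $\mathbb R^p$ is *free* if its first and second partial derivatives are linearly independent at each point. We use two known facts.

- Smooth free maps are dense when $p\ge d(d+5)/2$ [8].
- If $\phi$ is a smooth free embedding with induced metric $g$, every metric $g'$ sufficiently close to $g$ in $C^{9/4}$ is induced by a map $\phi'$ with $\|\phi'-\phi\|_{C^{9/4}}\le C\|g'-g\|_{C^{9/4}}$ [9].

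For $d\ge4$ we may take $k'=9/4$ above, which proves density among $C^2$ embeddings. □

**Theorem 3.3.** *The permutation test based on (1) has level at most $\alpha$. Suppose also that*

- *$g$ is determining and $\mu+\nu$ has full support;*
- *$n,m\to\infty$ with $n/(n+m)\to\lambda\in(0,1)$;*
- *$\max_{x,y\in\mathcal Z}|\hat\rho(x,y)-\rho(x,y)|\to0$ in probability.*

*Then its power tends to one whenever $\mu\ne\nu$.*

For a closed $C^2$ submanifold and positive continuous densities, the graph distance of [6] satisfies the last condition; see [1] and equation (4) of [6]. The test is therefore consistent against all such alternatives on the generic submanifolds of Theorem 3.2(c).

*Proof.* The level statement follows from exchangeability. The functions $\rho(z,\cdot)$ are bounded and equicontinuous, so the uniform law of large numbers gives
$$\hat S_{nm}\to\int\{U_{g,1}(\mu-\nu)\}^2\,d\{\lambda\mu+(1-\lambda)\nu\}$$
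in probability. The limit is positive, because the integrand is continuous and not identically zero.

Under a random permutation, each difference in braces in (1) has mean zero and variance at most $(n^{-1}+m^{-1})\max\hat\rho^2$. By Markov's inequality, the $p$-value is at most $(n^{-1}+m^{-1})\max\hat\rho^2/\hat S_{nm}$, which tends to zero in probability. □

## 4. Discussion

### 4.1. Testing independence

Let $X$ and $X'$ take values in two manifolds with determining metrics. Products of distance functions span a dense subspace of the continuous functions on the product. Hence $X$ and $X'$ are independent if and only if $\operatorname{cov}\{\rho(x,X),\rho'(x',X')\}=0$ for all $x$ and $x'$. Unlike the distance covariance criterion of [16], this requires no sign condition.

### 4.2. Scope of the results

The order of quantifiers in Theorem 3.2 matters. The metric is chosen first, and it separates all pairs of distributions at once. The conclusion is qualitative: it gives no separation rate, and it does not decide whether a given manifold is determining.

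We have not proved Theorem 3.2 for $k\ge(d+1)/2$, nor part (c) for $d=2,3$. The restriction enters only through (5), and Theorem 3.1 is free of it. Whether mean distances determine every probability distribution for a generic $C^\infty$ metric is left open.

## Appendix

### Technical details

All metrics in this appendix are smooth. Call $v\in S\mathcal M$ a *cleave vector* if exactly two minimizing geodesics join $\pi v$ to $\gamma_v(c(v))$, and the endpoints are conjugate along neither. Near such a pair of endpoints, $\rho=\min(\rho^{(1)},\rho^{(2)})$ with smooth branches, where $\rho^{(1)}$ corresponds to $\gamma_v$. This remains true for nearby metrics.

The cut time solves $t-\rho^{(2)}(\pi v,\gamma_v(t))=0$. The $t$-derivative of the left side is $1-\cos\vartheta>0$, where $\vartheta$ is the angle between the two arrival directions. By the implicit function theorem, being cleave is an open condition on $(g,v)$. Where it holds, $c$ is smooth in $v$ and in the parameters of any smooth family of metrics. The involution $v\mapsto-\Phi_{c(v)}v$ is thus a diffeomorphism of the set of cleave vectors.

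Along a unit speed geodesic $\gamma$, write $c_\pm(s)=s\pm c(\pm\dot\gamma(s))$. These are mutually inverse increasing homeomorphisms of $\mathbb R$. Where $\pm\dot\gamma(s)$ is cleave, $c_\pm$ is smooth with positive derivative.

We use three published facts.

- **(F1)** For a locally semiconcave function on an open subset of $\mathbb R^N$, the set where the superdifferential has dimension at least $j$ has Hausdorff dimension at most $N-j$ [2].
- **(F2)** A continuous map with finite fibers between compact metric spaces does not lower topological dimension. A compact metric space of dimension at least $j$ has positive $j$-dimensional Hausdorff measure [12, Chapters VI and VII].
- **(F3)** The cut points of a given point that do not arise from cleave vectors form a set of $(d-1)$-dimensional Hausdorff measure zero [10].

The convexity argument in the first lemma follows an idea of Bernard and Contreras [3].

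**Lemma A.1.** *Fix $g_0$. For a generic smooth $W>0$, the cleave vectors of $W^2g_0$ are open and dense in $S_y\mathcal M$ for every $y$.*

*Proof.* For $\eta>0$, let $\mathcal B_\eta$ be the set of $W$ for which some two points are joined by $2d+2$ minimizers whose midpoints are at mutual $g_0$-distance at least $\eta$. This set is closed. We show that it has empty interior.

Fix $W$. Distinct minimizers with common endpoints have disjoint interiors, so their $g_0$-arclength measures are linearly independent. The configurations in the definition of $\mathcal B_\eta$ form a compact set, and configurations for weights tending to $W$ accumulate only on this set. We can therefore choose smooth functions $\psi_1,\ldots,\psi_N$ with the following property. For every weight near $W$ and every such configuration, the $2d+2$ vectors $(\int_\gamma\psi_l)_{l\le N}$ are linearly independent.

For small $r\in\mathbb R^N$, let $h(r,x,y)$ be the distance with weight $W+\sum_lr_l\psi_l$. Given a minimizer, move its ends smoothly with $x$ and $y$ and take the weighted length of the resulting curve. Off the diagonal, this gives smooth upper support functions for $h$ with locally uniformly bounded Hessians. So $h$ is locally semiconcave there. Each minimizer $\gamma$ supplies a supergradient whose $r$-component is $(\int_\gamma\psi_l)_l$.

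At a configuration as above, the superdifferential thus has dimension at least $2d+1$. By (F1), the corresponding triples $(r,x,y)$ form a set of Hausdorff dimension at most $N-1$. Its projection to $\mathbb R^N$ is null. Hence $W$ is not an interior point of $\mathcal B_\eta$.

For generic $W$, any two points are therefore joined by at most $2d+1$ minimizers. Then $v\mapsto\gamma_v(c(v))$ has finite fibers on $S_y\mathcal M$. By (F2), the image of any closed $(d-1)$-disc has positive $(d-1)$-dimensional measure. By (F3), the disc contains a cleave vector. □

**Lemma A.2.** *Suppose that every point carries a cleave vector. There is a kernel $R$, continuous off $\mathcal C$ and satisfying $|R|\le C\rho^{1-d}$, with the following property. Every finite signed measure that annihilates the range of $P_{g,q}$ has a continuous density $u$ such that*
$$u(z)=\int R(y,z)u(y)\,dV(y),\qquad\|u\|_\infty\le C\|u\|_1,\tag{7}$$
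$$\int_0^{c(v)}u(\gamma_v(t))J_q(v,t)\,dt=0\qquad\text{for all }v\in S\mathcal M.\tag{8}$$
*If $g_i\to g$ smoothly, the same holds for $g_i$ when $i$ is large, with uniform constants and with $R_i\to R$ pointwise off $\mathcal C$.*

*Proof.* By a partition of unity, choose a smooth function $\chi$, compactly supported in the set of cleave vectors, with $\int_{S_y\mathcal M}\chi=1$ for all $y$. Given a smooth $f$, define smooth functions $H$ and $F$ on $S\mathcal M$ by
$$H(\Phi_{c(v)}v)=\frac{f(\pi v)\chi(v)}{J_q(v,c(v))},\qquad F(-v)=\frac d{dt}H(\Phi_tv)\Big|_{t=0}.$$
Use polar coordinates at $y$ and integrate by parts. Since $J_q(v,0)=0$,
$$\begin{aligned}P_{g,q}F(y)&=\int_{S_y\mathcal M}\int_0^{c(v)}F(-\Phi_tv)J_q(v,t)\,dt\,dv\\&=f(y)-\int_{S_y\mathcal M}\int_0^{c(v)}H(\Phi_tv)\,\partial_tJ_q(v,t)\,dt\,dv.\end{aligned}$$

In the last integral substitute $t=c_+(s)$ along $\gamma_v$. This substitution is smooth on the support of the integrand, and the integral becomes
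$$\int_{S_y\mathcal M}\int_{-c(-v)}^0f(\gamma_v(s))\,\frac{\chi(\Phi_sv)\,c_+'(s)\,\partial_tJ_q(v,c_+(s))}{J_q(\Phi_sv,c(\Phi_sv))}\,ds\,dv.$$
The fraction is bounded and continuous. With $z=\gamma_v(s)$, let $R(y,z)$ be this fraction divided by $J(-v,|s|)$. Then
$$P_{g,q}F(y)=f(y)-\int R(y,z)f(z)\,dV(z).\tag{9}$$
By symmetry of the Jacobian, $J(-v,|s|)=J(\Phi_sv,|s|)$. Vectors in the support of $\chi$ have no conjugate point up to and including the cut time. So this Jacobian is at least $|s|^{d-1}/C$ wherever $R\ne0$, which gives the bound on $R$.

If $\sigma$ annihilates the range, (9) shows that $\sigma$ has the integrable density $u(z)=\int R(y,z)\,d\sigma(y)$. In each variable, the kernel is uniformly bounded in $L^r$ for $r<d/(d-1)$. Finitely many applications of Young's inequality give $\|u\|_\infty\le C\|u\|_1$. Uniform integrability and continuity off $\mathcal C$ make $z\mapsto R(\cdot,z)$ continuous in $L^1$. Hence $u$ is continuous.

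For any $F$, polar coordinates at $x$ show that $\int uP_{g,q}F\,dV$ is the integral of $F$ against the left side of (8). That side is continuous in $v$, so it vanishes everywhere.

For nearby metrics, transport $\chi$ by radial projection and renormalize it on each fiber. Every ingredient of $R$ then converges, and the bounds are uniform. □

**Lemma A.3.** *Fix $g_0$, $q$ and $y\in\mathcal M$. For an open dense set of smooth $W>0$, every continuous $u$ that satisfies (8) for the metric $W^2g_0$ has $u(y)=0$.*

*Proof.* Let $\mathcal U$ be a nonempty open set of weights. We find a nonempty open subset on which the conclusion holds.

*Step 1: choice of a geodesic.* By Lemma A.1, we can shrink $\mathcal U$ and fix a direction $v$ at $y$ such that both $v$ and $-v$ are cleave throughout $\mathcal U$. Put $\gamma=\gamma_v$. For small $s$, let $\zeta_s^\pm$ be the second minimizer from $\gamma(s)$ to $\gamma(c_\pm(s))$.

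We repeatedly use two observations. If $W$ is replaced by $(1+r\psi)W$, the $r$-derivative of a smooth branch of the distance at $r=0$ is the integral of $\psi$ along its geodesic. If a one-parameter family of minimizers sweeps out an embedded surface near an interior point, these integrals can be prescribed as any smooth germ in the parameter, with $\psi$ supported near that point. For the latter, use the parameter and arclength as two of the local coordinates.

We may arrange that $\zeta_0^+$ does not start in the direction $-v$. Suppose that it does. Take a curve $x(s)$ through $y$, with unit velocity orthogonal to $v$ at $s=0$. Consider the second-branch geodesics from $x(s)$ to $\gamma(c_+(0))$. They sweep out an embedded surface near an interior point of $\zeta_0^+$ close to $y$. Choose $\psi$ supported there with integral $s$ along the $s$th geodesic.

To first order in $r$, this perturbation leaves $c_+(0)$ fixed and changes the derivative of $\rho^{(2)}$ in the direction $x'(0)$. The initial direction of $\zeta_0^+$ is $-\nabla_x\rho^{(2)}$, so it is not parallel to $v$ for small $r\ne0$. Shrink $\mathcal U$ so that this holds throughout.

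*Step 2: a differential equation.* In a parallel orthonormal frame along $\gamma$, let $B(s,\cdot)$ be the matrix of normal Jacobi fields with $B(s,s)=0$ and $\partial_tB(s,s)=I$. Express it through a fundamental system normalized at $0$ and apply the Cauchy–Binet formula. This gives smooth functions $a,b$ with values in some $\mathbb R^N$, where $N$ depends only on $d$ and $q$, such that
$$K(s,t):=(t-s)^{q-1}\det B(s,t)=\langle a(s),b(t)\rangle.$$
They can be chosen to depend continuously on $W$, with all derivatives.

Write $u(s)$ for $u(\gamma(s))$. In this step let $c=c(s)$ stand for either $c_+(s)$ or $c_-(s)$, and set
$$M(s)=\int_s^{c(s)}u(t)b(t)\,dt,\qquad\text{so that}\qquad M'=c'u(c)b(c)-u(s)b(s).$$
Applying (8) from each end of the segment gives
$$\langle a(s),M(s)\rangle=0,\qquad\langle a(c),M(s)\rangle=0.$$
Now $K(s,s)=K(c,c)=0$, while $K(s,c)$ and $K(c,s)$ are nonzero because the ends are not conjugate. Differentiating the two identities therefore yields
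$$u(s)=c'\,\frac{\langle a'(c),M\rangle}{K(c,s)},\qquad M'=-\frac{\langle a'(s),M\rangle}{K(s,c)}\,b(c)-c'\,\frac{\langle a'(c),M\rangle}{K(c,s)}\,b(s).\tag{10}$$
The second equation is a linear differential equation with smooth coefficients. So $M$ and $u$ are smooth near $0$, and every derivative $u^{(j)}(0)$ is a linear form in $M(0)$.

Let $\xi=(M_+(0),M_-(0))\in\mathbb R^{2N}$, and define the linear form
$$E(\xi)=\frac{\langle a'(c_+(0)),M_+(0)\rangle}{K(c_+(0),0)}.$$
Then $u(y)=c_+'(0)E(\xi)$. Equate the expressions for $u^{(j)}(0)$ obtained from $c_+$ and from $c_-$. This gives
$$L_j(\xi):=c_+^{(j+1)}(0)E(\xi)+\ell_j(\xi)=0,\qquad j=1,\ldots,2N.\tag{11}$$
By (10), the linear form $\ell_j$ depends on $c_+$ only through its derivatives of order at most $j$ at $0$.

It suffices to show that $E$ lies in the span of the $L_j$. Rank is lower semicontinuous and bounded. We may thus shrink $\mathcal U$ so that the ranks of $(L_1,\ldots,L_{2N})$ and $(L_1,\ldots,L_{2N},E)$ are both constant on it. We then need only one weight in $\mathcal U$ at which these ranks agree.

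*Step 3: moving one cut point.* Fix a weight in $\mathcal U$ and an interior point $z$ of $\zeta_0^+$ close to $y$. The two halves of $\gamma$ and the curve $\zeta_0^-$ are minimizers from $y$ whose initial directions differ from that of $\zeta_0^+$. For $\zeta_0^-$, equality would give three minimizers to the cut point of $v$. Hence $z$ lies on none of these three curves. Small perturbations supported near $z$ leave $a$ and $b$ unchanged near $[c_-(0),c_+(0)]$, and leave $c_-$ unchanged near $0$.

Differentiate $c_+(s)-s=\rho^{(2)}(\gamma(s),\gamma(c_+(s)))$ along such a perturbation. We obtain
$$\partial_rc_+(s)\big|_{r=0}=\frac1{1-\cos\vartheta(s)}\int_{\zeta_s^+}\psi.$$
By Step 1, the curves $\zeta_s^+$ sweep out an embedded surface near $z$. So the right side can be any smooth germ. By the submersion theorem, these perturbations realize within $\mathcal U$ all vectors $(c_+(0),\ldots,c_+^{(2N+1)}(0))$ in some open box.

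Fix the first two coordinates and choose the others successively. If $E$ is not in the span of $L_1,\ldots,L_{j-1}$, then by (11) at most one value of $c_+^{(j+1)}(0)$ puts $L_j$ in that span. Choose another value. Either $E$ enters the span at some stage, or we obtain $2N$ independent forms, which span all forms on $\mathbb R^{2N}$. In both cases the two ranks agree. □
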